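# Competitive Back-off Smoothing at the Optimal Rate, with Consequences for Kneser–Ney and Pitman–Yor Language Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well an N-gram estimator can compete with the best back-off smoother. The benchmark knows the true distribution, sees the sample, and then chooses all discounts, interpolation weights and back-off distributions. For bigrams over $K$ words and a Poisson sample of mean size $N$, the minimax Kullback–Leibler regret is $K/N$ up to logarithms, with no assumption on the distribution. We also obtain the rates for rank-$m$ back-off and for oracles that treat every count separately. Kneser–Ney smoothing does not attain these rates: its regret can stay constant while $K/N\to0$, even with the best discounts and weights. For pure back-off we give a polynomial-time replacement. The method also matches the Bayes risk of two-level Pitman–Yor language models at the same rate, without knowing their parameters. The upper bounds rest on an oracle inequality with leading constant one for arbitrary count-based rules, which needs neither held-out data nor smoothness in the counts.

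## 1. Introduction

Most word pairs that can occur in a language are absent from any given corpus. Back-off smoothing assigns them probability by discounting the observed counts and spreading the freed mass according to a distribution shared across contexts. The choice made by Kneser and Ney [14], which counts the distinct contexts preceding each word, has long been the empirical standard [3]. Goodman [8] motivates it through marginal constraints, and Teh [21] interprets it as approximate inference in a hierarchical Pitman–Yor model. Neither account bounds its error.

For a single context, the success of Good–Turing estimation [7] has a competitive explanation. Orlitsky and Suresh [17] compare an estimator with an oracle that knows the truth but must give equal probabilities to symbols with equal counts. They obtain regret $\tilde O(N^{-1/2})$. Han, Niles-Weed, Shen and Wu [9] obtain $\tilde O(N^{-2/3})$ against the weaker permutation-invariant oracle. Applied context by context, these results say nothing about information shared between contexts.

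Falahatgar, Ohannessian and Orlitsky [5] obtain near-optimal rates when the true conditional matrix has low rank. With Pichapati [6], they began a competitive theory of N-gram smoothing. They proved basic competitive properties of Kneser–Ney, derived back-off from a contextual form of Good–Turing, and conjectured stronger competitive properties for a low-rank generalization. This leaves two questions. Can one estimator compete, on every distribution, with the best back-off or low-rank smoother? Is Kneser–Ney such an estimator?

We formalize these questions by extending the oracle of [17] to back-off, and we answer both. Theorem 4.1 gives the minimax regret up to logarithms. Proposition 4.1 shows that Kneser–Ney fails. To our knowledge, no matching distribution-free bounds for back-off were previously available. We use new estimators and make no claim about the particular algorithm of [6].

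The main tool is Theorem 3.1. Holding out data, or thinning the counts as in [2], validates a rule on a smaller sample than the one available. We instead shift a small random fraction of the counts. The result has essentially the law of fresh validation data for a full-size sample. Several ingredients are classical:

- The shift by one is the identity behind Good–Turing estimation and Hudson's unbiased risk estimate [7, 10].
- Acharya, Jafarpour, Orlitsky and Suresh [1] combine neighbouring counts to reduce variance.
- Leung and Barron [15] and Dalalyan and Tsybakov [4] let the gain from averaging pay for data-dependent exponential weights.

Section 2 describes the benchmark, Section 3 constructs the estimator, and Section 4 gives the consequences. Proofs are in the appendices.

We write $[n]=\{1,\dots,n\}$. A dot in place of an index denotes summation. The letters $c,C$ denote positive absolute constants.

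## 2. A Competitive Framework for N-gram Counts

### 2.1 Sampling and loss

Let $p$ be an arbitrary distribution on pairs $(j,k)\in[J]\times[K]$ of contexts and words. We observe a Poisson number of independent pairs, with known mean $N$. The counts are then independent:
$$n_{jk}\sim\mathrm{Poisson}(\lambda_{jk}),\qquad \lambda_{jk}=Np_{jk}.$$
The loss of a conditional distribution $q$ is its excess log-perplexity,
$$\mathrm{KL}(p\|q)=\sum_{j,k}p_{jk}\log\frac{p(k|j)}{q(k|j)}.$$

Put $D(\lambda,z)=\lambda\log(\lambda/z)-\lambda+z$, with $D(0,z)=z$ for $z\ge0$ and $D=\infty$ for $z<0$. If $q(k|j)=z_{jk}/z_{j\cdot}$, then
$$\sum_{j,k}D(\lambda_{jk},z_{jk})=N\,\mathrm{KL}(p\|q)+\sum_jD(\lambda_{j\cdot},z_{j\cdot}).\tag{2.1}$$
The last sum is nonnegative, and it vanishes for $z_{jk}=\lambda_{j\cdot}q(k|j)$. To compete with a family closed under row scaling, it therefore suffices to compete in the loss $\sum D$ and then normalize the rows.

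### 2.2 The back-off oracle

Fix $m\ge1$ and $R\in\{1,2,\dots,\infty\}$. Let $\mathcal Q_{m,R}(n)$ consist of all conditional distributions that can be written, with real parameters, as
$$q(k|j)=u_{j,s}\,n_{jk}+v_{j,s}+\sum_{i=1}^m a_{j,s,i}\,b_{s,i,k},\qquad s=\min(n_{jk},R).\tag{2.2}$$
We call $s$ the *level* of the cell. The first two terms discount the count, and the last is a back-off term of rank $m$.

The class $\mathcal Q_{1,3}$ contains the bigram forms of Jelinek–Mercer, Witten–Bell, absolute discounting, and original, interpolated and modified Kneser–Ney [3], however they are tuned. Katz's method [13], with its usual threshold, lies in $\mathcal Q_{1,6}$. Larger $m$ allows low-rank back-off as in [6, 18]. Taking $R=\infty$ includes the oracle of [17] in every context.

The *regret* of an estimator $\hat q$ is
$$\mathrm{Reg}_{m,R}(\hat q,p)=\mathbb E\Big[\mathrm{KL}(p\|\hat q)-\inf_{q\in\mathcal Q_{m,R}(n)}\mathrm{KL}(p\|q)\Big].$$
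The infimum is inside the expectation. Thus, on every sample, the oracle is at least as good as each smoother in its class.

## 3. The Probe Construction

This section does not use the matrix structure. Let $\mathcal X$ be a finite set of cells with independent counts $n_x\sim\mathrm{Poisson}(\lambda_x)$. Let $T$ be a known integer, larger than a suitable absolute constant $T_0$, such that $|\mathcal X|\le T$ and $\max_x\lambda_x\le T$. Set
$$L=\lceil40\log T\rceil,\qquad \rho=\frac1{9L}.$$
Call a count $r$ *typical* for $\lambda$ if $|\sqrt r-\sqrt\lambda|\le\sqrt L$.

### 3.1 Properties of count rules

A *count rule* is any function $f:\mathcal X\times\{0,1,\dots\}\to\mathbb R$. It estimates $\lambda_x$ by $f(x,n_x)$. Define
$$I_r=\{z\in[T^{-2},T]:|\sqrt z-\sqrt r|\le\sqrt L\},$$
and replace $I_r$ by $\{T\}$ if it is empty, as it is for $r>4T$.

Obtain $f^\sharp(x,r)$ by rounding $f(x,r)$ up to a multiple of $T^{-2}$ and projecting onto $I_r$. For any nonempty family $\mathcal F$, the set $\mathcal F^\sharp=\{f^\sharp:f\in\mathcal F\}$ is finite. Write $H(\mathcal F)=\log|\mathcal F^\sharp|$.

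**Proposition 3.1.**

1. *Rounding.* If $r$ is typical for $\lambda\in[0,T]$, then $D(\lambda,f^\sharp(x,r))\le D(\lambda,f(x,r))+2T^{-2}$.
2. *Parametric families.* Suppose $\mathcal F$ is indexed by a subset of $\mathbb R^d$. Suppose also that, for each $x$ and $r\le4T$, the value $f(x,r)$ is a ratio of polynomials of degree at most $T^2$ in the parameters, with positive denominator. Then $H(\mathcal F)\le Cd\log T$.

### 3.2 The probe process

For each $r$ we define a set of shifts $\mathcal S_r$ and coefficients $c_{r,t}$ for $t\in\mathcal S_r$.

*Small counts, $r<16L^3$.* Take $\mathcal S_r=\{0,1\}$, $c_{r,0}=-r$ and $c_{r,1}=r+1$.

*Large counts, $r\ge16L^3$.* Let $h=h_r$ be the largest power of two not exceeding $\sqrt r/(4L^{3/2})$. Take $\mathcal S_r=\{sh:s=-L,\dots,L\}$. With $\ell_s$ the Lagrange basis polynomials for the nodes $-L,\dots,L$, put
$$c_{r,sh}=r^{1-sh}\,\frac{(r+sh)!}{r!}\,\big(\ell_s(1/h)-\mathbb 1_{\{s=0\}}\big).$$

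A *probe* is a pair $(r,t)$ with $t\in\mathcal S_r$. At most $8L$ probes have a given sum $r+t=n$. Indeed, at most two have small $r$. The others have $r\in[2n/3,2n]$, where $h_r$ takes at most two values, and $(s,h_r)$ determines $r$.

Independently for each cell $x$, select at most one probe, choosing each probe with $r+t=n_x$ with probability $\rho$. The *score* of a prediction $z$ at a probe is
$$S_{r,t}(z)=\rho^{-1}\big[\mathbb 1_{\{t=0\}}(z-r\log z)-c_{r,t}\log z\big].$$

Write $P_\lambda$ for the Poisson mass function, and let $w_{r,t}(\lambda)=\lambda^t\,r!/(r+t)!$. For $r$ typical for $\lambda$, a cell of mean $\lambda$ selects $(r,t)$ with probability
$$\rho P_\lambda(r+t)=P_\lambda(r)\cdot\rho\,w_{r,t}(\lambda).\tag{3.1}$$
For a positive random variable $Z$, define the gain from averaging square roots:
$$\Gamma_\lambda(Z)=\mathbb E\,D(\lambda,Z)-D\big(\lambda,(\mathbb E\sqrt Z)^2\big).$$

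**Proposition 3.2.** Let $V=C_1L^5$, where $C_1$ is a sufficiently large absolute constant. If $r$ is typical for $\lambda\in[0,T]$, the following hold.

1. *Total probability.* $\sum_t\rho\,w_{r,t}(\lambda)\le1$.
2. *Bias.* For every $z\in I_r$,
$$\Big|\sum_t\rho\,w_{r,t}(\lambda)S_{r,t}(z)-(z-\lambda\log z)\Big|\le T^{-9}.$$
3. *Fluctuations.* Each $S_{r,t}$ has oscillation at most $V$ on $I_r$. For every random variable $Z$ with values in $I_r$,
$$\sum_t\rho\,w_{r,t}(\lambda)\operatorname{Var}S_{r,t}(Z)\le V\,\Gamma_\lambda(Z).$$

#### 3.2.1 Interpretation of the probes

The two sides of (3.1) describe different experiments. On the left, we observe a count and shift it, which requires no knowledge of $\lambda$. On the right, an imaginary count $r$ is drawn first. The shift then supplies a fresh, almost unbiased measurement of the loss at that count. Item 1 ensures that this second experiment exists, and it is what allows comparison with an oracle that has seen the sample.

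### 3.3 Aggregation without held-out data

For $f\in\mathcal F^\sharp$, let $S_x(f)=S_{r,t}(f(x,r))$ if cell $x$ selected $(r,t)$, and let $S_x(f)=0$ if it selected nothing. With $\eta=1/(3V)$, define probability weights and estimates by
$$\pi_{-x}(f)\propto\exp\Big(-\eta\sum_{y\ne x}S_y(f)\Big),\qquad
\hat z_x=\Big(\sum_{f\in\mathcal F^\sharp}\pi_{-x}(f)\sqrt{f(x,n_x)}\Big)^2.\tag{3.2}$$

**Theorem 3.1.** For every nonempty family $\mathcal F$ of count rules and every $\lambda\in[0,T]^{\mathcal X}$,
$$\mathbb E\sum_xD(\lambda_x,\hat z_x)\le\mathbb E\inf_{f\in\mathcal F}\sum_xD(\lambda_x,f(x,n_x))+C\,H(\mathcal F)\log^5T+1.$$

**Remark 3.1.** The rules may depend arbitrarily on the cell and on its count. The estimator is randomized, but by convexity, averaging $\hat z$ over the probes can only lower its risk.

## 4. Regret of Back-off Smoothing

From now on, $T=\max(\lceil N\rceil,JK,T_0)$.

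### 4.1 The minimax regret

**Theorem 4.1.**

1. For finite $R$, there is an estimator such that, for every $p$,
$$\mathrm{Reg}_{m,R}(\hat q,p)\le C\,\frac{mR(J+K)}N\log^6T.$$
2. Let $J=K$ exceed an absolute constant, and let $1\le m<K$, $N\ge mK$ and $1\le R\le\infty$. Put
$$\Delta=\min\Big\{\frac{mRK}N,\ \sqrt{\frac{mK}N},\ \frac{K^2}N\Big\}.$$
Then
$$c\,\Delta\le\inf_{\hat q}\sup_p\mathrm{Reg}_{m,R}(\hat q,p)\le C\,\Delta\log^6N.$$

In particular, one estimator comes within $\tilde O(K/N)$ of every classical smoother listed in Section 2.2, each tuned with knowledge of the truth. This regret vanishes once $N$ exceeds $K$ by a large enough polylogarithmic factor, although the model has $K^2$ cells.

### 4.2 The Kneser–Ney back-off distribution

The standard back-off distributions are proportional to one of
$$\sum_jn_{jk},\qquad \#\{j:n_{jk}>0\},\qquad \#\{j:n_{jk}=1\}.\tag{4.1}$$
These are the unigram counts and the two proposals of [14].

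**Proposition 4.1.** For $J=K$ divisible by six and $N=2K^2$, there are distributions $p^{(K)}$ with the following property. Let $\tilde q\in\mathcal Q_{1,R}(n)$ equal $a_jb_k$ on unseen cells, where $b_k$ is one of the statistics (4.1), possibly altered by a uniformly bounded amount. All other parameters may depend on both the sample and $p^{(K)}$. Then
$$\liminf_{K\to\infty}\mathrm{Reg}_{1,R}(\tilde q,p^{(K)})\ge c.$$

For fixed $R$, the minimax regret at this sample size is $\tilde O(N^{-1/2})$. No choice of discounts or weights closes the gap.

### 4.3 A polynomial-time replacement

The sums in (3.2) can have exponentially many terms. For pure back-off they can be avoided. Let $\mathcal B_R(n)\subset\mathcal Q_{1,R}(n)$ consist of the conditional distributions
$$q(k|j)=\begin{cases}a_jb_k,&n_{jk}=0,\\ u_{j,s}n_{jk}+v_{j,s},&s=\min(n_{jk},R)\ge1,\end{cases}
\qquad\text{with }T^{-2}\le b_k\le1.$$
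This is the form of Katz's method and of the original Kneser–Ney method, with a floor on the back-off distribution.

**Theorem 4.2.** For finite $R$, a randomized estimator using $\mathrm{poly}(T)$ real arithmetic operations satisfies, for every $p$,
$$\mathbb E\,\mathrm{KL}(p\|\hat q)\le\mathbb E\inf_{q\in\mathcal B_R(n)}\mathrm{KL}(p\|q)+C\,\frac{RJ+K}N\log^6T.$$

**Remark 4.1.** Ignoring truncation and the random selection of probes, the score for unseen cells is
$$\sum_{n_{jk}=0}a_jb_k-\sum_{n_{jk}=1}\log(a_jb_k).$$
Its stationary points satisfy
$$b_k=\frac{\#\{j:n_{jk}=1\}}{\sum_{j:\,n_{jk}=0}a_j}.$$
The numerator is Kneser and Ney's singleton statistic. The denominator measures the remaining opportunities for word $k$ to be new, which none of the statistics (4.1) accounts for.

### 4.4 Prediction under hierarchical Pitman–Yor priors

Fix arbitrary context probabilities. Give any prior to a discount $\alpha\in(0,1)$, a concentration $\theta>0$ and a strictly positive distribution $\beta$ on $[K]$. Given these, let the rows $p(\cdot|j)$ be independent Pitman–Yor processes with parameters $(\alpha,\theta,\beta)$. This includes the bigram model of [21] with positive discount and concentration.

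**Theorem 4.3.** Let $q^{\mathrm B}$ be the Bayes predictor that is also told $(\alpha,\theta,\beta)$. There is an estimator, depending only on the counts and on $(N,J,K)$, such that under every such prior
$$\mathbb E\,\mathrm{KL}(p\|\hat q)\le\mathbb E\,\mathrm{KL}(p\|q^{\mathrm B})+C\,\frac{J+K}N\log^6T.$$

## 5. Extensions

Three extensions follow directly from Proposition 3.1 and Theorem 3.1.

1. *Higher orders.* Partition the contexts into $J'$ classes by their shortened context, and give each class its own parameters $b$. Theorem 4.1(1) then holds with $J+J'K$ in place of $J+K$. The oracle may use any lower-order model.
2. *External models.* The predictions of models trained on independent data can be added to (2.2). Only their mixing coefficients count as parameters.
3. *Simultaneous guarantees.* We have $H(\mathcal F\cup\mathcal F')\le\log2+\max\{H(\mathcal F),H(\mathcal F')\}$. For fixed $m$ and finite $R$, one estimator therefore achieves the rates of both Theorem 4.1(1) and Theorem 4.3.

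Our guarantees are in expectation and concern Poisson samples of independent pairs. We have not optimized the logarithms, and we do not have a polynomial-time algorithm for the whole class $\mathcal Q_{m,R}$.

## Appendix A. Proofs and discussions

The inequality $\log y\le y-1$ gives
$$(\sqrt\lambda-\sqrt z)^2\le D(\lambda,z)\le(\lambda-z)^2/z.\tag{A.1}$$
The left inequality and Chernoff's bound give, for $n\sim P_\lambda$,
$$\mathbb P(|\sqrt n-\sqrt\lambda|\ge y)\le2e^{-y^2}.\tag{A.2}$$
We also use that $D(\lambda,z)\le z$ for $z\ge\lambda$, and that $D(\lambda,z)\le T^2$ for $\lambda\le T$ and $z\in[T^{-6},T]$.

### A.1 Results in Section 3

**Proof of Proposition 3.1.** For item 1, assume the right side is finite. Since $\partial_zD\le1$, rounding up costs at most $T^{-2}$. If $\lambda\ge T^{-2}$, then $\lambda\in I_r$, so projection cannot increase the loss. Otherwise the left endpoint of $I_r$ is $T^{-2}$. Projection from above then lowers the loss, and projection from below gives loss at most $T^{-2}$.

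For item 2, the rule $f^\sharp$ is determined by the signs of $f(x,r)-y$ for $x\in\mathcal X$, $r\le4T$ and $y\in\{0,T^{-2},\dots,T\}$. After clearing denominators, these are the signs of at most $10T^5$ polynomials. By the bound of Warren [22], in the form allowing zero signs [20], $s$ polynomials of degree at most $g$ in $d$ variables have at most $(Cgs)^d$ sign patterns. ∎

**Proof of Proposition 3.2.** We first bound $\Gamma_\lambda$ from below. Put $U=\log(\sqrt Z/\mathbb E\sqrt Z)$, so that $\mathbb Ee^U=1$ and $|U|\le L$. Using $e^u-1-u\ge u^2/(2+|u|)$,
$$\Gamma_\lambda(Z)=\operatorname{Var}\sqrt Z+2\lambda\,\mathbb E(e^U-1-U)\ge\operatorname{Var}\sqrt Z+\frac{\lambda}{6L}\operatorname{Var}\log Z.\tag{A.3}$$

*Small counts.* Here
$$w_{r,0}=1,\quad w_{r,1}=\frac{\lambda}{r+1},\quad \rho S_{r,0}(z)=z,\quad \rho S_{r,1}(z)=-(r+1)\log z.$$
Both $\lambda$ and every $z\in I_r$ are at most $2r+2L\le34L^3$. Hence $\sum_tw_{r,t}\le3+2L$, which gives item 1. Item 2 holds with no error. The oscillations are at most $CL^4/\rho$, and the variance sum equals
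$$\rho^{-1}\big[\operatorname{Var}Z+\lambda(r+1)\operatorname{Var}\log Z\big].$$
Since $\operatorname{Var}Z\le CL^3\operatorname{Var}\sqrt Z$, item 3 follows from (A.3).

*Large counts.* Typicality gives $|\log(\lambda/r)|\le4\sqrt{L/r}$. So $u=h\log(\lambda/r)$ satisfies $|u|\le1/L$. For $t=sh$, write
$$w_{r,t}=\gamma_te^{su},\qquad\gamma_t=\frac{r^t\,r!}{(r+t)!}.$$
The number $\gamma_t$ is a product of $|t|$ factors in $[1-|t|/r,1]$, and $|t|\le\sqrt r/4$. Thus $\gamma_t\in[1/2,1]$. It follows that $\sum_tw_{r,t}\le e(2L+1)\le9L$, proving item 1.

By the definition of the coefficients,
$$r+\sum_tc_{r,t}w_{r,t}=r\sum_{s=-L}^L\ell_s(\delta)e^{su},\qquad\delta=1/h.$$
The sum on the right interpolates $y\mapsto e^{uy}$ at $y=\delta$, and $re^{u\delta}=\lambda$. The Lagrange remainder formula and $r\le4T$ give
$$\Big|r+\sum_tc_{r,t}w_{r,t}-\lambda\Big|\le r\,|u|^{2L+1}e^{L|u|}\frac{(L!)^2}{(2L+1)!}\le T^{-10}.$$
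Multiplying by $|\log z|\le2\log T$ proves item 2.

Next we show that $|\ell_s(\delta)-\mathbb 1_{\{s=0\}}|\le2\delta$. This is immediate for $\delta=1$. For $\delta\le1/2$,
$$\ell_0(\delta)=\prod_{i=1}^L(1-\delta^2/i^2)\in[1-2\delta^2,1],$$
and for $s\ne0$,
$$|\ell_s(\delta)|=\frac{\delta\prod_{i=1}^L(i^2-\delta^2)}{|s-\delta|\,(L+s)!\,(L-s)!}\le2\delta.$$
Therefore $|c_{r,t}|\le4r/h\le32L^{3/2}\sqrt r$.

On $I_r$, the variable $y=\sqrt z$ satisfies $|y-\sqrt r|\le\sqrt L$ and $y\ge\sqrt r/2$. The derivative of $y^2-2r\log y$ is at most $6\sqrt L$ in absolute value, and that of $2c_{r,t}\log y$ is at most $128L^{3/2}$. So $S_{r,t}$ is $CL^{5/2}$-Lipschitz in $\sqrt z$, and its oscillation is at most $CL^3$. By item 1, the variance sum is at most $CL^5\operatorname{Var}\sqrt Z$. Now apply (A.3). ∎

**Proof of Theorem 3.1.** Let $G_x$ be the set of counts typical for $\lambda_x$. For a function $g$ of the count, put
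$$\mathcal L_x(g)=\sum_{r\in G_x}P_{\lambda_x}(r)D(\lambda_x,g(r)),\qquad
\kappa_x=P_{\lambda_x}(G_x)\,(\lambda_x\log\lambda_x-\lambda_x).$$

*Step 1: removing atypical probes.* For the analysis, discard the probe $(r,t)$ of cell $x$ whenever $r\notin G_x$. Mark the resulting scores and weights with a star, and let
$$g_x^*(r)=\Big(\sum_f\pi^*_{-x}(f)\sqrt{f(x,r)}\Big)^2.$$
Every selected probe has $|\sqrt{n_x}-\sqrt r|\le1$. By (A.2), outside an event of probability $2T^{-9}$, all cells satisfy $|\sqrt{n_x}-\sqrt{\lambda_x}|\le\sqrt L/2$. In that case all counts are typical and no probe is discarded.

The total loss is always at most $T^3$, and the function $g_x^*$ is independent of $n_x$. Hence
$$\mathbb E\sum_xD(\lambda_x,\hat z_x)\le\sum_x\mathbb E\,\mathcal L_x(g_x^*)+2T^{-6}.\tag{A.4}$$

*Step 2: restoring one cell.* Let $\pi$ be a probability measure, let $S$ have oscillation at most $1/\eta$, and let $\pi_y\propto e^{-yS}\pi$. For $0\le y\le\eta$, the density of $\pi_y$ relative to $\pi$ is at most $e$. Since $\frac d{dy}\pi_y(S)=-\operatorname{Var}_{\pi_y}S$, it follows that
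$$\pi_\eta(S)\ge\pi(S)-3\eta\operatorname{Var}_\pi S.\tag{A.5}$$

Apply this with $\pi=\pi^*_{-x}$ and $S=S_x^*$. The tilted measure is $\pi^*\propto\exp(-\eta\sum_yS_y^*)$, which does not depend on $x$.

Let $\mathbb E_x$ denote expectation over cell $x$ with the other cells fixed. By (3.1) and Proposition 3.2,
$$\mathbb E_x\,\pi^*_{-x}(S_x^*)+\kappa_x\ge\sum_f\pi^*_{-x}(f)\mathcal L_x(f(x,\cdot))-T^{-9},$$
$$\mathbb E_x\operatorname{Var}_{\pi^*_{-x}}S_x^*\le V\Big[\sum_f\pi^*_{-x}(f)\mathcal L_x(f(x,\cdot))-\mathcal L_x(g_x^*)\Big].$$
Because $3\eta V=1$, these combine with (A.5) to give
$$\mathcal L_x(g_x^*)\le\mathbb E_x\,\pi^*(S_x^*)+\kappa_x+T^{-9}.\tag{A.6}$$

*Step 3: summing the scores.* Put $S^*=\sum_xS_x^*$. The entropy of $\pi^*$ is at most $H(\mathcal F)$, so
$$\pi^*(S^*)=-\frac1\eta\log\sum_fe^{-\eta S^*(f)}+\frac{\operatorname{Ent}(\pi^*)}\eta\le\min_fS^*(f)+\frac{H(\mathcal F)}\eta.\tag{A.7}$$

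*Step 4: comparing with the oracle.* Draw independent counts $n'_x\sim P_{\lambda_x}$. If $n'_x=r\in G_x$, select probe $(r,t)$ with probability $\rho w_{r,t}(\lambda_x)$. In all other cases select nothing. This is possible by Proposition 3.2(1). By (3.1), these probes have exactly the joint law of the starred probes.

Condition on $n'$, and bound the expectation of a minimum by the minimum of the expectations. Proposition 3.2(2) gives
$$\mathbb E\min_fS^*(f)+\sum_x\kappa_x\le\mathbb E\min_{f\in\mathcal F^\sharp}\sum_{x:\,n'_x\in G_x}D(\lambda_x,f(x,n'_x))+T^{-8}.$$
By Proposition 3.1(1), and because $n'$ has the law of $n$, the right side is at most
$$\mathbb E\inf_{f\in\mathcal F}\sum_xD(\lambda_x,f(x,n_x))+3/T.$$
Combining this with (A.4), (A.6) and (A.7) proves the theorem. ∎

### A.2 Results in Section 4

We need two bounds for the add-one rule. Uniformly in $\lambda$,
$$\mathbb E\,D(\lambda,n+1)\le1,\qquad\mathbb E\,D(\lambda,n+1)^2\le C.\tag{A.8}$$
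The first follows from Jensen's inequality and $\mathbb E[\lambda/(n+1)]\le1$. For the second, use $D\le n+1$ when $\lambda\le1$. When $\lambda>1$, (A.1) and a shift of the Poisson index give
$$\mathbb E\,D(\lambda,n+1)^2\le2\,\mathbb E\frac{(\lambda-n-1)^4}{(n+1)(n+2)}\le\frac2{\lambda^2}\,\mathbb E(\lambda-n+1)^4\le C.$$

**Proof of Theorem 4.1, upper bounds.** Let $\mathcal F$ contain all rules of the form (2.2), without normalization or sign constraints. They are quadratic in at most $6mR(J+K)$ parameters, and the family is closed under row scaling. Item 1 follows from (2.1), Proposition 3.1 and Theorem 3.1.

In item 2, $\log T\le C\log N$. Item 1 gives the bound involving $mRK/N$. The add-one rule gives $K^2/N$ by (A.8).

For the remaining bound, we may suppose $R\ge R_1:=\lceil\sqrt{N/(mK)}\rceil$. In any oracle array $\lambda_{j\cdot}q(k|j)$, replace the entries with $n_{jk}\ge R_1$ by $n_{jk}+1$. The new array has the form (2.2) with $R_1$ in place of $R$.

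The expected number of replaced cells is at most $N/R_1$. Each typical one has loss at most $CL^2$ by (A.1). The atypical ones contribute at most $1$ in expectation, by (A.2), (A.8) and Cauchy–Schwarz. The estimator built for $R_1$ therefore has regret at most
$$\frac CN\big(mR_1K\,L^6+L^2N/R_1\big)\le CL^6\sqrt{mK/N}.\qquad∎$$

**Proof of Theorem 4.1, lower bound.** Put
$$R'=\min\{R,\sqrt{N/(mK)},K/m\}\ge1,$$
so that $N\Delta=mKR'$. Let $A$ be a large absolute constant, fixed below, and assume $K\ge4A$. Set
$$M=\max\{1,\lfloor R'/(8A)\rfloor\},\qquad m'=\lceil m/2\rceil,\qquad\delta=\sqrt{AM}/2.$$

*The prior.* Declare $\lfloor K/(4A)\rfloor$ rows and $2m'M\le K$ columns *active*. A cell is active if its row and column are. Split the active cells of each row into pairs, with $m'$ pairs for each $i\in[M]$. Such a pair has means
$$(\mu_i+\xi\delta,\ \mu_i-\xi\delta),\qquad\mu_i=A(M+i),$$
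where the signs $\xi$ are uniform and independent across pairs.

Each active row has total mean at most $4AmM^2\le4AN/K$. Spread the remainder of the total $N$ equally over the active columns of one further row. All other means are zero.

*Every estimator.* The row totals do not depend on the signs. So $z_{jk}=\lambda_{j\cdot}\hat q(k|j)$ is itself an estimator, and by (2.1) and (A.1),
$$N\,\mathrm{KL}(p\|\hat q)\ge\sum_{j,k}\big(\sqrt{\lambda_{jk}}-\sqrt{z_{jk}}\big)^2.$$
For each pair, $\omega=(\sqrt{\mu_i+\delta}-\sqrt{\mu_i-\delta})^2$ lies in $[1/8,1/2]$. Two sample laws that differ only in the sign of this pair have Hellinger affinity $e^{-\omega}$, and hence overlap at least $e^{-2\omega}/2$. By the two-point argument, the pair contributes at least $\omega e^{-2\omega}/8\ge c_0$ to the average loss. The constant $c_0$ does not depend on $A$.

*The oracle.* We construct a nonnegative array of the form (2.2).

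- At level zero, use one back-off vector, the indicator of the active columns, with coefficient one in the active rows.
- At levels $s\ge1$, take $b_{s,i,k}=k^i$. If an active row has at most $m+1$ cells at level $s$, fit their means exactly by polynomial interpolation. Otherwise use $n_{jk}+1$ on those cells.
- Fit the further row exactly, using $a$ at level zero and $v$ at the other levels. Rows of zero mass do not affect the loss.

Every cell is now fitted exactly, except for some active cells, which receive $n_{jk}+1$. We bound the probability of this exception for a given active cell, with the signs fixed.

All active means lie in $[AM/2,5AM/2]$. If $M=1$, a row has at most $m+1$ active cells. An exception then requires a zero count, which has probability at most $e^{-A/2}$.

If $M\ge2$, then $R\ge8AM$, so a count of at least $R$ has probability at most $C/A$ by Chebyshev's inequality. Apart from this and a zero count, an exception requires $m+1$ other cells in the row to share the cell's count $r$.

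The function $\lambda\mapsto P_\lambda(r)$ is unimodal, has integral one, and is at most $C/\sqrt A$ for $\lambda\ge A/2$. The active means in the row form $2m'$ arithmetic progressions of spacing $A$. So the expected number of other cells with count $r$ is at most $2m'(1/A+C/\sqrt A)$. By Markov's inequality, an exception has probability at most $C/\sqrt A$.

By (A.8) and Cauchy–Schwarz, the oracle's expected loss per pair is at most $CA^{-1/4}$. Choose $A$ to make this at most $c_0/2$, and normalize the rows using (2.1). There are at least $c\,mKR'$ pairs, so the regret averaged over the prior is at least $c\Delta$. ∎

**Proof of Proposition 4.1.** Split the columns into two halves and the rows into three equal groups. In the three groups, let the cell means on the two halves be
$$(\lambda_1,\lambda_2)=(1,2),\quad(2,3),\quad(3,1).$$
The total mean is $2K^2$.

Every column has $K/3$ cells of each mean $1,2,3$. Chernoff bounds and a union bound therefore give $\max_kb_k/\min_kb_k\to1$ in probability, for each statistic in (4.1). Likewise, uniformly over rows, the number of unseen cells in half $i$ is $(K/2)(e^{-\lambda_i}+o_{\mathbb P}(1))$.

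We may assume that $\tilde q$ has finite loss. Multiply its unseen probabilities in the second half by $e^t$, and rescale the unseen part of each row to preserve its mass. The result is still in $\mathcal Q_{1,R}(n)$. The decrease in loss does not involve the weights $a_j$ or the probabilities of seen cells. It converges in probability to
$$G(t)=\frac1{12}\sum_{(\lambda_1,\lambda_2)}\Big[t\lambda_2e^{-\lambda_2}-(\lambda_1e^{-\lambda_1}+\lambda_2e^{-\lambda_2})\log\frac{e^{-\lambda_1}+e^{t-\lambda_2}}{e^{-\lambda_1}+e^{-\lambda_2}}\Big].$$
We have $G(0)=0$ and
$$12\,G'(0)=\frac1{e+e^2}+\frac1{e^2+e^3}-\frac2{e+e^3}>0.047.$$
Fix $t>0$ with $G(t)>0$. The excess loss of $\tilde q$ over the oracle is always nonnegative, and it exceeds $G(t)/2$ with probability tending to one. ∎

**Proof of Theorem 4.3.** Fix $(\alpha,\theta,\beta)$ and one row. Let $\tau$ be the subordinator with Laplace exponent $(1+t)^\alpha-1$, and let $\xi\sim\mathrm{Gamma}(\theta/\alpha,1)$ be independent of it. Let $\sigma_1,\dots,\sigma_K$ be the increments of $\tau$ over consecutive intervals of lengths $\xi\beta_1,\dots,\xi\beta_K$. By [19, Proposition 21], $P=\sigma/\sigma_\cdot$ has the required Pitman–Yor law and is independent of $\sigma_\cdot\sim\mathrm{Gamma}(\theta,1)$.

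Given $\sigma$, draw independent $n_k\sim\mathrm{Poisson}(\sigma_k)$. We use the mixed Poisson posterior calculation of James, Lijoi and Prünster [12], in the species-by-species form of James, Lee and Pandey [11, Propositions 4.1–4.2]. Given $(\xi,n)$, the $\sigma_k$ are independent, with their prior laws tilted by $\sigma_k^{n_k}e^{-\sigma_k}$. Differentiating the Laplace transform gives
$$\mathbb E[\tau_z^re^{-\tau_z}]=2^{-r}e^{-z(2^\alpha-1)}B_r(\alpha,2^\alpha z),$$
where
$$B_0=1,\qquad B_{r+1}(\alpha,y)=(r+\alpha y)B_r(\alpha,y)-\alpha y\,\partial_yB_r(\alpha,y).$$
Each $B_r$ is a polynomial of degree at most $2r$ and is positive for $y>0$. Define
$$q_y(k)\propto\frac{B_{n_k+1}(\alpha,y\beta_k)}{B_{n_k}(\alpha,y\beta_k)}.$$
Then $q_{2^\alpha\xi}(k)\propto\mathbb E[\sigma_k\mid\xi,n]$. So $q_{2^\alpha\xi}$ minimizes $\mathbb E[\sigma_\cdot\mathrm{KL}(P\|q)\mid\xi,n]$ over $q$.

Now condition on $n_\cdot=\nu$, and write $\mathbb E_\nu$ for this expectation. The pair $(P,n)$ has the same law as a row of our model with total count $\nu$. Moreover, $\sigma_\cdot$ is independent of this pair and has finite positive mean. Given the parameters, $q^{\mathrm B}$ depends only on this row's counts. Therefore
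$$\begin{aligned}
\mathbb E_\nu[\sigma_\cdot]\ \mathbb E_\nu\mathrm{KL}(P\|q^{\mathrm B})
&=\mathbb E_\nu[\sigma_\cdot\mathrm{KL}(P\|q^{\mathrm B})]\\
&\ge\mathbb E_\nu[\sigma_\cdot\mathrm{KL}(P\|q_{2^\alpha\xi})]\\
&\ge\mathbb E_\nu[\sigma_\cdot]\ \mathbb E_\nu\inf_{y>0}\mathrm{KL}(P\|q_y).
\end{aligned}$$
Cancel $\mathbb E_\nu[\sigma_\cdot]$, average over $\nu$, and sum over rows with their context probabilities. The oracle that chooses one $y_j$ per row thus has expected loss at most that of $q^{\mathrm B}$.

Finally, consider the rules
$$f((j,k),r)=a_j\frac{B_{r+1}(\alpha,y_j\beta_k)}{B_r(\alpha,y_j\beta_k)},$$
with all of $a,y,\beta,\alpha$ free in their ranges. They satisfy Proposition 3.1(2) with $d=2J+K+1$. Apply Theorem 3.1 and (2.1) for each $p$, and integrate over the prior. ∎

## Appendix B. Details of the polynomial-time procedure

**Proof of Theorem 4.2.** By (2.1), it suffices to work with $\sum D$. We treat seen and unseen cells separately.

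*Seen cells.* Apply Theorem 3.1 to the rules with $f(x,0)=1$ and $f((j,k),r)=u_{j,s}r+v_{j,s}$ for $r\ge1$, where $s=\min(r,R)$. Unseen cells contribute equally to both sides of that theorem and cancel. So the excess loss on seen cells is at most $CRJ\log^6T$.

The rounded family is a product over pairs $(j,s)$. Each factor can be listed from the faces of an arrangement of $\mathrm{poly}(T)$ lines in the $(u,v)$ plane. Each probe affects at most one factor. The weights therefore factorize, and (3.2) takes polynomial time.

*Unseen cells.* Let $\vartheta$ range over the box $\Theta=[-3\log T,3\log T]^{J+K}$. For a cell $(j,k)$, put
$$u=\vartheta_j+\vartheta_{J+k},\quad z=\min(e^u,2L),\quad\varepsilon=(u-\log(2L))_+,\quad\psi(u)=z+2L\varepsilon.$$
The function $\psi$ is convex and satisfies $\psi(u)\le e^u$.

Give probe $(0,0)$ the score $\psi(u)/\rho$, give probe $(0,1)$ the score $-u/\rho$, and ignore all other probes. Let $\pi_{-x}$ have density proportional to $\exp(-\eta\sum_{y\ne x}S_y)$ on $\Theta$. For an unseen cell $x$, predict $\hat z_x=(\mathbb E_{\pi_{-x}}\sqrt z)^2$.

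The count zero is typical exactly when $\lambda\le L$. In that case,
$$\sum_t\rho\,w_{0,t}S_{0,t}=\psi(u)-\lambda u=z-\lambda\log z+(2L-\lambda)\varepsilon.\tag{B.1}$$
Take any law of $\vartheta$, and let $\hat z=(\mathbb E\sqrt z)^2$. The mean of (B.1) exceeds $\hat z-\lambda\log\hat z$ by at least
$$\Gamma'=\Gamma_\lambda(z)+L\,\mathbb E\varepsilon.$$
Inequality (A.3) still applies, since $z\in[T^{-6},2L]$. Also $u=\log z+\varepsilon$ and $\mathbb E\varepsilon^2\le L\,\mathbb E\varepsilon$. Hence
$$\rho^{-1}\big[\operatorname{Var}\psi(u)+\lambda\operatorname{Var}u\big]\le CL^3\,\Gamma'\le V\,\Gamma'.$$
Both scores have oscillation at most $CL^3\le V$. Steps 1 and 2 of the proof of Theorem 3.1 therefore apply to the loss on unseen cells, with $G_x\cap\{0\}$ in place of $G_x$.

For Step 3, we use a standard annealing bound (compare [23]), whose proof is short. The total score $S^*$ is convex on $\Theta$. Let
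$$F(\eta)=\int_\Theta e^{-\eta(S^*-\min S^*)}.$$
Contracting $\Theta$ towards a minimizer gives $F(\eta)\ge y^{J+K}F(y\eta)$ for $0<y\le1$. Differentiating at $y=1$ gives
$$\pi^*(S^*)\le\min S^*+(J+K)/\eta.$$

Step 4 applies because (B.1) is at most $e^u-\lambda u$. We conclude that
$$\mathbb E\sum_{n_x=0}D(\lambda_x,\hat z_x)\le\mathbb E\min_{\vartheta\in\Theta}\sum_{n_{jk}=0}D\big(\lambda_{jk},e^{\vartheta_j+\vartheta_{J+k}}\big)+C(J+K)L^5.$$

It remains to place the oracle in the box. For $q\in\mathcal B_R(n)$, the unseen entries of the oracle array are $a'_jb_k$, where $a'_j=\lambda_{j\cdot}a_j$. In any row with an unseen cell, $a_jb_k\le1$, so $a'_j\le T^3$. Raising $a'_j$ to at least $T^{-2}$ costs at most $T^{-2}$ per cell. The logarithms of all relevant parameters then lie in $\Theta$.

*Computation.* Each $\pi_{-x}$ is log-concave on a box, and its log-density is explicit up to a constant and $\mathrm{poly}(T)$-Lipschitz. Such a law can be sampled to any inverse-polynomial total variation error in $\mathrm{poly}(T)$ operations [16].

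Sample averages therefore estimate $\mathbb E_{\pi_{-x}}\sqrt z\in[T^{-3},\sqrt{2L}]$ within $T^{-7}$, with failure probability at most $T^{-5}$ per cell. The averages lie in the same interval. On it, the loss is $3T^4$-Lipschitz in $\sqrt z$ and is bounded by $T^2$. The approximation thus adds at most $1$ to the expected total loss.

Adding the bounds for seen and unseen cells and normalizing the rows completes the proof. ∎

## References

[1] J. Acharya, A. Jafarpour, A. Orlitsky and A. T. Suresh. Optimal probability estimation with applications to prediction and classification. *COLT*, 2013.

[2] L. D. Brown, E. Greenshtein and Y. Ritov. The Poisson compound decision problem revisited. *J. Amer. Statist. Assoc.*, 2013.

[3] S. F. Chen and J. Goodman. An empirical study of smoothing techniques for language modeling. *Computer Speech and Language*, 1999.

[4] A. Dalalyan and A. B. Tsybakov. Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. *Machine Learning*, 2008.

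[5] M. Falahatgar, M. I. Ohannessian and A. Orlitsky. Near-optimal smoothing of structured conditional probability matrices. *NeurIPS*, 2016.

[6] M. Falahatgar, M. I. Ohannessian, A. Orlitsky and V. Pichapati. Towards competitive N-gram smoothing. *AISTATS*, 2020.

[7] I. J. Good. The population frequencies of species and the estimation of population parameters. *Biometrika*, 1953.

[8] J. Goodman. A bit of progress in language modeling (extended version). arXiv:cs/0108005, 2001.

[9] Y. Han, J. Niles-Weed, Y. Shen and Y. Wu. Besting Good–Turing: optimality of non-parametric maximum likelihood for distribution estimation. Preprint, 2025.

[10] H. M. Hudson. A natural identity for exponential families with applications in multiparameter estimation. *Ann. Statist.*, 1978.

[11] L. F. James, J. Lee and A. Pandey. Poisson hierarchical Indian buffet processes, with indications for microbiome species sampling models. arXiv:2502.01919, 2025.

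[12] L. F. James, A. Lijoi and I. Prünster. Posterior analysis for normalized random measures with independent increments. *Scand. J. Statist.*, 2009.

[13] S. M. Katz. Estimation of probabilities from sparse data for the language model component of a speech recognizer. *IEEE Trans. Acoust. Speech Signal Process.*, 1987.

[14] R. Kneser and H. Ney. Improved backing-off for M-gram language modeling. *ICASSP*, 1995.

[15] G. Leung and A. R. Barron. Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory*, 2006.

[16] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms*, 2007.

[17] A. Orlitsky and A. T. Suresh. Competitive distribution estimation: why is Good–Turing good. *NeurIPS*, 2015.

[18] A. P. Parikh, A. Saluja, C. Dyer and E. P. Xing. Language modeling with power low rank ensembles. *EMNLP*, 2014.

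[19] J. Pitman and M. Yor. The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Probab.*, 1997.

[20] R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, 1993.

[21] Y. W. Teh. A Bayesian interpretation of interpolated Kneser–Ney. Technical Report TRA2/06, National University of Singapore, 2006.

[22] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.

[23] A. T. Kalai and S. Vempala. Simulated annealing for convex optimization. *Math. Oper. Res.*, 2006.
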